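# On the local convergence of Newton's method beyond the majorant radius under sublinear conditions of Kantorovich type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method near a regular solution $x^*$ when the derivatives of order less than $k$ are bounded at $x^*$ and $\|F^{(k)}(x)\|\le\omega(\|x\|)$, $k\ge3$. We prove that Wang's majorant radius can be exceeded, uniformly over all Banach spaces, if $x^*\ne0$, the domain contains a larger ball, and $\omega$ grows sublinearly from a small value at $\|x^*\|$ over a sufficiently wide range of scales. The gain is explicit up to a positive constant obtained by compactness. If $\omega$ is convex, the majorant radius is optimal.

*Keywords:* Newton's method; Local convergence; Ball of convergence; Order of convergence

## 1. Introduction

Consider two Banach spaces $X$ and $Y$, an open convex set $\Omega\subseteq X$ and an operator $F:\Omega\to Y$ of class $C^k$, $k\ge3$. Complex spaces are regarded as real ones. We approximate a solution of $F(x)=0$ by Newton's method,

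$$x_0\in\Omega,\qquad x_n=x_{n-1}-[F'(x_{n-1})]^{-1}F(x_{n-1}),\quad n\in\mathbb N. \tag{1}$$

The analysis of (1) in this setting goes back to Kantorovich [1]. A local result provides a ball of admissible starting points around a solution $x^*$. If $\|[F'(x^*)]^{-1}\|\le\gamma$ and $\|F''\|\le M$, Dennis and Schnabel [2] give the radius $1/(2\gamma M)$, while Rheinboldt [3] and Traub and Woźniakowski [4] give $2/(3\gamma M)$.

Ezquerro, González and Hernández [5] work under the following conditions, where $r,\gamma,\alpha_i>0$:

**(C₁)** $F(x^*)=0$, $B(x^*,r)\subseteq\Omega$, $\Gamma=[F'(x^*)]^{-1}$ exists, $\|\Gamma\|\le\gamma$, and $\|F^{(i)}(x^*)\|\le\alpha_i$ for $2\le i\le k-1$.

**(C₂)** $\|F^{(k)}(x)\|\le\omega(\|x\|)$ in $\Omega$, with $\omega:[0,\infty)\to[0,\infty)$ continuous and non-decreasing.

Throughout, $a=\|x^*\|$. Their main theorem gives convergence in $B(x^*,\min\{r,R_0\})$, where $R_0>0$ solves

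$$\gamma\sum_{i=2}^{k-1}\frac{\alpha_i t^{i-1}}{(i-1)!}+\gamma\,\omega(a+t)\frac{t^{k-1}}{(k-1)!}=\delta,\qquad 0<\delta<\frac{k}{2k-1}. \tag{2}$$

Argyros and González [6] later refined this type of analysis. To our knowledge, the largest radius available from (C₁) and (C₂) alone is the *majorant radius* $\rho>R_0$, recalled in Section 2, which comes from the theorem of Wang [7]; see also Ferreira [8]. That radius is optimal under the first-derivative conditions of [7,8]. However, the extremal function used there is not twice differentiable at the solution in the present situation. So the question remains whether $\rho$ can be improved under (C₁) and (C₂).

We show that the answer depends on the shape of $\omega$. When $x^*\neq0$, $r>\rho$ and $\omega$ satisfies the sublinearity condition (7) below, two consecutive Newton steps cannot both be nearly as bad as the majorant predicts. This gives a radius larger than $\rho$ with no geometric assumption on $X$ or $Y$. When $\omega$ is convex, no such improvement exists. For instance, if $a>0$ and $\omega(t)=M(t-a)_+^p$ with $M,p>0$, the majorant radius is optimal exactly when $p\ge1$.

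Section 2 contains the new convergence theorem. Section 3 deals with optimality, and Section 4 with two examples.

## 2. Local convergence and the order of convergence

For a function $W$, we write $W_0=W$ and $W_{j+1}(t)=\int_0^tW_j$. The same notation is used for the functions $U$ and $V$ below. Put

$$W(t)=\gamma\,\omega(a+t)\quad(t\ge-a),\qquad h(t)=\gamma\sum_{i=2}^{k-1}\frac{\alpha_i}{i!}t^i+W_k(t).$$

On $[0,\infty)$, $h''$ is positive and non-decreasing, so $h'(\nu)=1$ for a unique $\nu>0$. Define

$$\varphi(t)=\frac{th'(t)-h(t)}{1-h'(t)}=\frac{t^2\int_0^1\lambda h''(\lambda t)\,d\lambda}{1-h'(t)},\qquad 0\le t<\nu. \tag{3}$$

Then $\varphi(t)/t^2$ is strictly increasing, and $\varphi$ is an increasing homeomorphism of $[0,\nu)$ onto $[0,\infty)$. The majorant radius $\rho$ is its unique positive fixed point. We have $\varphi(t)\le t^2/\rho$ for $t\le\rho$ and $\varphi(t)>t$ for $t>\rho$.

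The next statement is a case of the results in [7,8]. We include the proof because its formulas are needed later.

**Proposition 1.** *Assume* (C₁) *and* (C₂). *If $\|x_0-x^*\|<\min\{r,\nu\}$, then $x_1$ is defined and $\|x_1-x^*\|\le\varphi(\|x_0-x^*\|)$. Hence* (1) *converges to $x^*$ from every point of $B(x^*,\min\{r,\rho\})$, with*

$$\|x_n-x^*\|\le\rho^{-1}\|x_{n-1}-x^*\|^2. \tag{4}$$

**Proof.** Let $G(z)=z-\Gamma F(x^*+z)$, so that $G(0)=0$ and $G'(0)=0$. Write $G=P+Q$, where $P$ is the Taylor polynomial of degree $k-1$ at $0$. Since $\|Q^{(k)}(z)\|\le\gamma\omega(\|x^*+z\|)$, Taylor's formula gives

$$\|Q''(z)\|\le W_{k-2}(\|z\|),\qquad \|P''(z)\|\le h''(\|z\|)-W_{k-2}(\|z\|). \tag{5}$$

Let $x_0-x^*=z=de$, with $d\ge0$ and $\|e\|=1$. Then $\|G'(z)\|\le h'(d)<1$, so $F'(x_0)$ is invertible. The vector $z^+=x_1-x^*$ satisfies

$$z^+=G'(z)z^++G(z)-G'(z)z=\int_0^dG''(\sigma e)(e,z^+-\sigma e)\,d\sigma. \tag{6}$$

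Thus $\|z^+\|\le h'(d)\|z^+\|+dh'(d)-h(d)$. The remaining assertions follow by induction. □

To see that $R_0<\rho$, let $\bar h$ be the polynomial obtained from $h$ by replacing $W$ with the constant $W(R_0)$. Then $h''\le\bar h''$ on $[0,R_0]$, $\bar h'(R_0)=\delta$, and $\int_0^{R_0}\sigma\bar h''(\sigma)\,d\sigma\le\frac{k-1}{k}\delta R_0$. Therefore $\varphi(R_0)\le\frac{(k-1)\delta}{k(1-\delta)}R_0<R_0$.

Extend $h$ to $\mathbb R$ by $h^{(k)}(t)=\gamma\omega((a+t)_+)$. The scalar function $F(a+z)=(z-h(z))/\gamma$ satisfies (C₁) and (C₂), and its Newton step sends $z\in[0,\nu)$ to $-\varphi(z)$. So no argument that contracts the error at every step can pass $\rho$. Our main result uses two steps.

**Theorem 2.** *Let $k\ge3$, and let $\mu:[0,\infty)\to[0,\infty)$ be continuous, with $\mu(0)=0$ and $\mu(\lambda)/\lambda\to0$ as $\lambda\to\infty$. There is $\kappa\in(0,1)$, depending only on $k$ and $\mu$, with the following property.*

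*Let $F$ satisfy* (C₁) *and* (C₂) *in arbitrary Banach spaces, with $a>0$ and $r>\rho$. Suppose that, for some $\tau\in(0,\kappa\rho]$, we have $\omega(a+\tau)>0$ and*

$$\omega(a+\lambda\tau)\le(\mu(\lambda)+\kappa)\,\omega(a+\tau),\qquad 0\le\lambda\le1/\kappa. \tag{7}$$

*Put*

$$\Delta=\kappa\gamma\,\omega(a+\tau)\,\tau^{k-1}\min\{a,\tau\},\qquad R=\varphi^{-1}\big(\varphi^{-1}(\rho+\Delta)\big),\qquad \varepsilon=\min\{R,\varphi^{-1}(r)\}.$$

*Then $\varepsilon>\rho$, and for every $x_0\in B(x^*,\varepsilon)$ the sequence* (1) *is defined, stays in $B(x^*,r)$ and converges to $x^*$. Moreover, $\Delta\le\rho/3$ and*

$$\|x_n-x^*\|\le\rho\left(1-\frac\Delta\rho\right)^{2^{n-2}},\qquad n\ge2. \tag{8}$$

The proof rescales a sequence of counterexamples and applies a Liouville-type lemma to the limit. This general scheme is borrowed from regularity theory; see Simon [9]. We begin with the lemma.

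Let $|\cdot|$ be the $\ell^1$-norm of $\mathbb R^d$. Let $V:[0,\infty)\to[0,\infty)$ be non-decreasing, with

$$\lim_{\lambda\to0}V(\lambda)=0,\qquad\lim_{\lambda\to\infty}V(\lambda)/\lambda=0. \tag{9}$$

We write $g\in\mathcal A_m$ if $g\in C^{m-1}(\mathbb R^d)$, its derivatives of orders $0,\dots,m-1$ vanish at $0$, and each partial derivative $D$ of order $m-1$ satisfies

$$|D(\xi+\zeta)-D(\xi)|\le|\zeta|\int_0^1V(|\xi+\theta\zeta|)\,d\theta,\qquad \xi,\zeta\in\mathbb R^d. \tag{10}$$

Integration along rays shows that the partial derivatives of order $m-j$ are then bounded by $V_j(|\xi|)$ for $1\le j\le m$. The first partial derivatives of $g$ belong to $\mathcal A_{m-1}$.

**Lemma 3.** *Let $m\ge2$ and $g=g(t,y)\in\mathcal A_m$, with $t\in\mathbb R$ and $y\in\mathbb R^{d-1}$. Suppose that $g(t,0)=V_m(t)$ and $g_{y_i}(t,0)=V_{m-1}(t)$ for all $t\ge0$ and all $i$. Then*

$$g_t(t,y)=V_{m-1}(t+|y|),\qquad t\ge0,\ y\in[0,\infty)^{d-1}.$$

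**Proof.** If $\beta$ has non-negative entries and $|\beta|=1$, the function $(t,\sigma)\mapsto g(t,\sigma\beta)$ satisfies the same hypotheses. We may therefore take $d=2$. For $t,\sigma\ge0$, set

$$E(t,\sigma)=V_m(t+\sigma)-g(t,\sigma),\qquad D=\partial_t^{m-2}E.$$

We have $D(t,0)=D_\sigma(t,0)=0$, so (10) gives $|D(t,\sigma)|\le\sigma^2V(t+\sigma)$. For fixed $\sigma$, this is $o(t)$ as $t\to\infty$. On the other hand,

$$D_t=V_1(t+\sigma)-\partial_t^{m-1}g$$

is non-negative and, by (10), non-decreasing in $t$. Hence $D_t=0$, and

$$E(t,\sigma)=\sum_{j=0}^{m-2}c_j(\sigma)t^j.$$

The coefficients $c_j$ are of class $C^{m-1}$, by interpolation in $t$. By (10) again,

$$\Big|\sum_{j=0}^{m-2}\big(c_j^{(m-1)}(\sigma)-c_j^{(m-1)}(0)\big)t^j\Big|\le2\sigma V(t+\sigma)=o(t).$$

So $c_j^{(m-1)}$ is constant for $j\ge1$, and $E_t$ is a polynomial in $(t,\sigma)$. Finally,

$$|E_t(t,\sigma)|\le2V_{m-1}(t+\sigma)\le2(t+\sigma)^{m-1}V(t+\sigma).$$

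On each ray of the quadrant, $E_t$ is thus a polynomial in $\lambda=t+\sigma$ that is $o(\lambda^{m-1})$ at zero and $o(\lambda^m)$ at infinity. It must vanish. □

**Proof of Theorem 2.** We only consider values of $\kappa$ with $\kappa^2(k-1)!\le1/3$. Then $2\tau\le\rho$ and

$$\frac{W(\tau)\tau^{k-1}}{(k-1)!}\le W_{k-1}(2\tau)\le h'(\rho)<1,$$

so $0<\Delta\le\kappa^2(k-1)!\,\rho\le\rho/3$. Since $\varphi$ is increasing and fixes $\rho$, we have $\varepsilon>\rho$.

Write $d_i=\|x_i-x^*\|$. If $d_0<\varepsilon$, Proposition 1 shows that $x_1$ is defined, that $d_1<\min\{r,\nu\}$, and that $x_2$ is defined. It suffices to prove

$$d_2\le\rho-\Delta, \tag{11}$$

because (4) then gives (8).

Suppose that no $\kappa$ guarantees (11). Along a sequence $\kappa\to0$ there are then spaces, operators, data and starting points that satisfy the hypotheses and have $d_2>\rho-\Delta$. Only $k$ and $\mu$ are fixed, and we omit the index of the sequence.

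As $\varphi(t)\le t$ on $[0,\rho]$, also $d_0,d_1>\rho-\Delta$. Together with $d_0<R$, this gives

$$d_0,\ d_1,\ d_2,\ \varphi(d_0),\ \varphi(d_1)\in(\rho-\Delta,\rho+\Delta)\subseteq\left(\tfrac23\rho,\tfrac43\rho\right). \tag{12}$$

Let $e_i=(x_i-x^*)/d_i$.

*Step 1: one functional for both Newton steps.* For $i=0,1$ and $\ell\in X^*$ with $\|\ell\|\le1$, the functions

$$A_i^\ell(\sigma)=h''(\sigma)-\ell\, G''(\sigma e_i)(e_i,e_{i+1}),\qquad B_i^\ell(\sigma)=h''(\sigma)+\ell\, G''(\sigma e_i)(e_i,e_i)$$

are non-negative on $[0,d_i]$. By (3), (6) and (12),

$$\begin{aligned}\int_0^{d_i}\big(d_{i+1}A_i^\ell+\sigma B_i^\ell\big)\,d\sigma&=(1-h'(d_i))(\varphi(d_i)-d_{i+1})+d_{i+1}(1-\ell(e_{i+1}))\\&\le2\Delta+\tfrac43\rho\,(1-\ell(e_{i+1})).\end{aligned} \tag{13}$$

Choose $\chi\in X^*$ with $\|\chi\|=\chi(e_2)=1$, and put

$$I=\int_0^{d_1}\sigma h''(\sigma)\,d\sigma,\qquad\psi(z)=\frac1I\int_0^{d_1}\sigma\,\chi\, G''(\sigma e_1)(e_1,z)\,d\sigma.$$

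Then $\|\psi\|\le1$. Inequality (13), with $i=1$ and $\ell=\chi$, gives

$$I(1+\psi(e_1))\le2\Delta,\qquad I(1-\psi(e_2))\le2\Delta\, d_1/d_2\le4\Delta.$$

Since $h''$ is non-decreasing, $h'(d_1)\le2I/d_1$. Also $1-h'(d_1)=I/\varphi(d_1)$. Adding these relations and using (12), we get $I\ge2\rho/9$. Consequently,

$$1+\psi(e_1)\le9\Delta/\rho,\qquad1-\psi(e_2)\le18\Delta/\rho.$$

The integral in (13) is therefore at most $26\Delta$ for both $(i,\ell)=(0,-\psi)$ and $(i,\ell)=(1,\psi)$.

*Step 2: rescaling.* Put $u=x^*/a$ and $b=\min\{1,a/\tau\}$, so that $\Delta=\kappa b\,\tau^kW(\tau)$. For $\xi=(t,v,s)$ with $|\xi|<1/\kappa$, and for $\lambda\ge-b$, define

$$f(\xi)=\frac{\psi\, Q\big(\tau(te_0+ve_1+su)\big)}{\tau^kW(\tau)},\qquad U(\lambda)=\frac{W(\lambda\tau)}{W(\tau)}.$$

The derivatives of $f$ of order less than $k$ vanish at $0$. Its partial derivatives of order $k$ are bounded in modulus by $U(|\xi|)$. When $|s|\le b$, we have $\|x^*+\tau su\|=a+\tau s$, so they also satisfy

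$$|\partial^kf(t,v,s)|\le U(|t|+|v|+s). \tag{14}$$

It is essential that (14) holds for both signs of $s$.

By (5), replacing $(h'',G'')$ with $(W_{k-2},Q'')$ does not increase $A_i^\ell$ or $B_i^\ell$, and leaves them non-negative. Thus the functions

$$\begin{aligned}S_1(\lambda)&=U_{k-2}(\lambda)-f_{tt}(\lambda,0,0),\\ S_2(\lambda)&=U_{k-2}(\lambda)+f_{tv}(\lambda,0,0),\\ S_3(\lambda)&=U_{k-2}(\lambda)+f_{vv}(0,\lambda,0)\end{aligned}$$

are non-negative. Since $\tau/(2\kappa)\le\rho/2<\min\{d_0,d_1\}$, Step 1 yields

$$\int_0^{1/(2\kappa)}\lambda S_j(\lambda)\,d\lambda\le26\kappa b,\qquad j=1,2,3. \tag{15}$$

By (7) and Helly's selection theorem, along a subsequence $U$ converges pointwise on $[0,\infty)$ to a non-decreasing function $V\le\mu$ with $V(1)=1$. In particular, (9) holds, and $U_j\to V_j$ locally uniformly for $j\ge1$.

By the Arzelà–Ascoli theorem, we may also assume that $f\to g$ in $C^{k-1}$ on compact subsets of $\mathbb R^3$. Dominated convergence gives (10), so $g\in\mathcal A_k$. As $k-1\ge2$, we can pass to the limit in (15). The limits of the $S_j$ vanish, and integration gives

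$$g(\lambda,0,0)=V_k(\lambda),\quad g_v(\lambda,0,0)=-V_{k-1}(\lambda),\quad g(0,\lambda,0)=-V_k(\lambda),\qquad\lambda\ge0. \tag{16}$$

*Step 3: the derivative in the direction of $x^*$.* We claim that

$$g_s(\lambda,0,0)=V_{k-1}(\lambda),\qquad g_s(0,\lambda,0)=-V_{k-1}(\lambda),\qquad\lambda\ge0. \tag{17}$$

Fix $t\ge0$ and $\eta>0$. For small $\kappa$ and $|s|\le b$, let

$$E(\lambda,s)=U_k(\lambda+s)-f(\lambda,0,s),\qquad J(s)=\sum_{i=0}^k(-1)^{k-i}\binom kiE(t+i\eta,s).$$

By (14), $\partial_\lambda^kE\ge0$ for $\lambda\ge0$. Hence its $k$-th difference $J$ is non-negative on $[-b,b]$.

A second difference of $E(\cdot,0)$ at non-negative nodes is the integral of $S_1$ against a triangular kernel whose value at $\lambda$ lies in $[0,\lambda]$. So (15) gives $J(0)\le2^{k-2}\cdot26\kappa b$. Also, $|J''|\le C$ on $[-b,b]$, with $C$ independent of $\kappa$, by (7) and the bounds on $f$. Taylor's formula at $s=\pm b\sqrt\kappa$ now gives

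$$|J'(0)|\le\frac{J(0)}{b\sqrt\kappa}+\frac C2\,b\sqrt\kappa\longrightarrow0.$$

It follows that all $k$-th differences of the continuous function $V_{k-1}(\lambda)-g_s(\lambda,0,0)$ vanish on $[0,\infty)$. This function is therefore a polynomial of degree less than $k$. Its modulus is at most $2V_{k-1}(\lambda)=o(\lambda^{k-1})$ as $\lambda\to0$, so it is zero. The same argument, with $-f(0,\lambda,s)$ and $S_3$, proves the second identity in (17).

*Step 4: the contradiction.* By (16) and (17), Lemma 3 applies to $g(t,-y_1,y_2)$ along the $t$-axis, and to $-g(0,v,s)$ along the $v$-axis. We obtain

$$g_t(t,v,s)=V_{k-1}(t-v+s),\qquad t,s\ge0,\ v\le0, \tag{18}$$

$$g_v(0,v,s)=-V_{k-1}(v+s),\qquad v,s\ge0. \tag{19}$$

Consider $q=-g_v\in\mathcal A_{k-1}$. Since $g\in C^2$, one-sided differentiation of (18) and (19) shows that, for $s\ge0$,

$$q(0,0,s)=V_{k-1}(s),\qquad q_t(0,0,s)=q_v(0,0,s)=V_{k-2}(s).$$

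As $k-1\ge2$, Lemma 3 applies a third time, now to $q$ along the $s$-axis. It gives

$$g_{vs}(t,v,s)=-V_{k-2}(t+v+s),\qquad t,v,s\ge0. \tag{20}$$

Let $H(t,s)=g_{vv}(t,0,s)$ for $t,s\ge0$. Integrate (18) in $t$ and differentiate twice in $v$ from the left. Integrate (20) in $s$ and differentiate once in $v$ from the right. The results are

$$H(t,s)-H(0,s)=V_{k-2}(t+s)-V_{k-2}(s),$$

$$H(t,s)-H(t,0)=-V_{k-2}(t+s)+V_{k-2}(t).$$

Hence $H(t,s)-H(0,s)-H(t,0)+H(0,0)$ equals both $V_{k-2}(t+s)-V_{k-2}(t)-V_{k-2}(s)$ and its negative. So $V_{k-2}$ is additive. By (9),

$$V_{k-2}(2)=nV_{k-2}(2/n)\longrightarrow0\qquad(n\to\infty).$$

But $V\ge1$ on $[1,2]$, so $V_{k-2}(2)>0$. This contradiction proves (11) for some $\kappa$. □

**Remark 4.** In the enlarged ball, (4) holds for $n\ge3$. Together with (8), this shows that both the Q-order and the R-order of convergence are at least two.

In [5], the estimate corresponding to (4) has the constant $\delta/\min\{r,R_0\}$, which is too small in general. Take $F(x)=x-x^3/3$ on $\mathbb R$, $x^*=0$, $k=3$, $r=\gamma=1$, $\alpha_2=0.01$, $\omega\equiv2$ and $\delta=1/2$. Then $R_0=0.702\ldots$, and $x_0=0.7$ gives $|x_1|>0.44$, whereas $\delta x_0^2/R_0<0.35$.

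## 3. Optimality of the majorant radius

Fix the data $k,\gamma,\alpha_i,a,\omega$. We call $\rho$ *optimal* if no larger radius guarantees convergence to $x^*$ for all operators with these data and $\Omega=X$, in all Banach spaces.

**Theorem 5.** *Let $\omega$ be convex, and let the other data, including $a\ge0$, be arbitrary. On $X=Y=\mathbb R^4$ with the $\ell^1$-norm there is a $C^k$ operator satisfying* (C₁) *and* (C₂) *in the whole space, for which Newton's method has a cycle of period three on the sphere $\|x-x^*\|=\rho$. In particular, $\rho$ is optimal.*

**Proof.** Extend $h$ to $\mathbb R$ as in Section 2. Then $w(t)=h^{(k)}(t)=\gamma\omega((a+t)_+)$ is non-negative, non-decreasing and convex.

Write $x=x^*+z$, with $x^*=(a,0,0,0)$ and $z=(s,z_0,z_1,z_2)$. Let $e_0,e_1,e_2$ be the last three coordinate vectors, with indices taken modulo $3$. Define

$$g_j(z)=h(s+z_j-z_{j+1})-h(s-z_{j+1}),\qquad G(z)=-\sum_{j=0}^2g_j(z)e_{j+1},\qquad F(x)=\frac{z-G(z)}\gamma.$$

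In the $\ell^1$-norm, $\|G^{(i)}(z)\|$ is the maximum of $\sum_j|\partial g_j(z)|$ over all partial derivatives $\partial$ of order $i$. Put

$$T_j=|h^{(i)}(s+z_j-z_{j+1})|,\qquad N_j=|h^{(i)}(s+z_j-z_{j+1})-h^{(i)}(s-z_{j+1})|.$$

The sum depends on which of the variables $z_0,z_1,z_2$ occur in $\partial$. It equals

- $0$, if all three occur;
- $T_j$, if exactly $z_j$ and $z_{j+1}$ occur;
- $T_j+N_{j-1}$, if only $z_j$ occurs;
- $N_0+N_1+N_2$, if none occurs.

At $z=0$, this gives $G'(0)=0$ and $\|G^{(i)}(0)\|=\gamma\alpha_i$ for $2\le i<k$. Thus (C₁) holds.

Now let $i=k$ and $L=|z_0|+|z_1|+|z_2|$. We show that every sum above is at most $w(s+L)$. Each $N_j$ is the increment of $w$ over an interval of length $|z_j|$. By convexity, this increment does not decrease when the interval is moved to the right. With $c=s+|z_j|+|z_{j+1}|$, we get

$$T_j\le w(c),\qquad N_{j-1}\le w(c+|z_{j-1}|)-w(c)=w(s+L)-w(c).$$

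This settles the second and third cases.

For the last case, relabel cyclically so that $z_2=\min_jz_j$. The intervals corresponding to $N_2$, $N_1$ and $N_0$ then begin no later than $s$, $s+|z_2|$ and $s+|z_2|+|z_1|$, respectively. Hence $N_0+N_1+N_2\le w(s+L)-w(s)$. Since $w(s+L)\le\gamma\omega(\|x\|)$, condition (C₂) follows.

At $z=te_j$, with $0\le t<\nu$, direct differentiation gives

$$G(z)=-h(t)e_{j+1},\qquad G'(z)e_j=-h'(t)e_{j+1},\qquad G'(z)e_{j+1}=h'(t)e_{j+1}.$$

By (6), the Newton step sends $x^*+te_j$ to $x^*+\varphi(t)e_{j+1}$. Taking $t=\rho$ gives the cycle. □

The same operator attains the bound $\|x_n-x^*\|\le\varphi(\|x_{n-1}-x^*\|)$ at every step. Combining Theorems 2 and 5 gives the following consequences.

**Corollary 6.** *Let $a>0$ and $M,p>0$. For $p<1$, let $\kappa$ be the constant of Theorem 2 for $\mu(\lambda)=\lambda^p$.*

*(i) If $\omega(t)=M(t-a)_+^p$, then $\rho$ is optimal if and only if $p\ge1$.*

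*(ii) If $\omega(t)=Mt^p$, then $\rho$ is optimal for $p\ge1$. It is not optimal if $p<1$ and $a\le\kappa^{1+1/p}\rho$.*

*(iii) Let $\omega$ be arbitrary, $p<1$ and $\theta(t)=\omega(a+t)/t^p$. If $\rho$ is optimal, then*

$$\theta(t_2)\le\kappa^{-1}\max\{\theta(t_1),\theta(t_3)\},\qquad0<t_1<t_2<t_3\le\rho. \tag{21}$$

**Proof.** The assertions for $p\ge1$ follow from Theorem 5. For $p<1$, take $\tau=\kappa\rho$. In case (i), condition (7) is immediate. In case (ii), it follows from

$$(a+\lambda\tau)^p\le a^p+\lambda^p\tau^p\le(\kappa+\lambda^p)(a+\tau)^p.$$

For (iii), suppose that (21) fails, and let $\tau$ maximize $\theta$ on $[t_1,t_3]$. From $\theta(t_3)<\kappa\theta(\tau)$ and the monotonicity of $\omega$, we get $\tau<\kappa^{1/p}t_3\le\kappa t_3$. Let $0\le\lambda\le1/\kappa$. If $\lambda\tau\ge t_1$, then $\omega(a+\lambda\tau)\le\lambda^p\omega(a+\tau)$. Otherwise, $\omega(a+\lambda\tau)\le\omega(a+t_1)\le\kappa\,\omega(a+\tau)$. So (7) holds and $\rho$ is not optimal. □

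A convex $\omega$ satisfies (21) with constant $1$, because $\omega(a+t)-Ct^p$ is convex for every $C\ge0$. Thus (iii) is a partial converse to Theorem 5.

**Remark 7.** In case (i) with $p<1$, the gain has the best possible order as $M\to0$, the other data being fixed. Let $\rho_0$ be the majorant radius for $M=0$. The implicit function theorem, applied to $2h'(t)-h(t)/t=1$, gives $\rho_0-\rho=O(M)$. By Theorem 5 with $\omega\equiv0$, no radius beyond $\rho_0$ is valid. On the other hand,

$$\Delta=\kappa^{k+p}\gamma M\rho^{k-1+p}\min\{a,\kappa\rho\},$$

and $\varphi\circ\varphi$ is Lipschitz near $\rho_0$, uniformly for small $M$. Hence $R-\rho\ge cM$ for some $c>0$ and all small $M$.

## 4. Two examples

We first take the system $F(x,y,z)=(x,y^2+y,e^z-1)$ of [2,5], with the max-norm and $x^*=0$. The data used in [5] are $\gamma=1$, $\alpha_2=2$, $\alpha_i=1$ for $i\ge3$, and $\omega(t)=e^t$.

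For every $k$, they give $h''(t)=1+e^t$. Hence $\rho$ is the positive root of $3t^2=2(1-2t)(e^t-1)$. Table 1 compares it with the radii computed in [5]. Convergence in $B(0,\rho)$ already follows from [7]. Since $\omega$ is convex, Theorem 5 adds that no larger radius can be deduced from these data, for any $k$.

**Table 1.** Radii for the first example.

| $k$ | $R_0$ from [5] | Optimal radius $\rho$ for the data |
|---|---|---|
| 3 | 0.27467… | 0.30458… |
| 4 | 0.26554… | 0.30458… |
| 6 | 0.25455… | 0.30458… |
| 8 | 0.24925… | 0.30458… |

Next, in $C[0,1]$ with the max-norm, consider the Hammerstein operator

$$F(x)(s)=x(s)-1-\int_0^1K(s,t)\left[(x(t)-1)^2+(x(t)-1)_+^{7/2}\right]dt,$$

where $K$ is continuous and $\max_s\int_0^1|K(s,t)|\,dt\le1$. At the solution $x^*\equiv1$, conditions (C₁) and (C₂) hold with

$$k=3,\qquad a=\gamma=1,\qquad\alpha_2=2,\qquad\omega(t)=\tfrac{105}8(t-1)_+^{1/2}.$$

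Thus $h(t)=t^2+t^{7/2}$, and the majorant radius is the root $\rho=0.26263\ldots$ of $3t+6t^{5/2}=1$. By Corollary 6(i), Newton's method converges in a strictly larger ball. One radius serves for all these kernels, and for every other operator with the same data in any Banach space.

The proof of Theorem 2 gives no numerical value of $\kappa$, and the gain may be small. We have not determined the exact radius under (7), nor decided optimality for non-convex $\omega$ when $x^*=0$ or when (7) fails.
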